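# Case deletion in Bayesian models: The optimal Monte Carlo cost and a transition at leverage 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayesian cross-validation is usually computed by reusing one simulation for all $n$ case deletions. Known results say when particular estimators of this kind fail. We determine what the computation costs for the best possible algorithm, allowing arbitrary refits, adaptive proposals and derivative evaluations. For every model and data set, and any budget of $M\ge n$ queries, we find the local minimax error of the log predictive ordinates up to a universal constant. In the linear model, with data generated by the model and a fixed fraction of the cases at the largest leverage $h$, the leave-one-out score requires $n^{\max(1,2\sqrt h)+o(1)}$ queries for fixed accuracy. The problem thus becomes polynomially harder at leverage $1/4$, well before the weights have infinite variance, even for smooth and nearly Gaussian posteriors. We also find the minimax rate under a moment condition, and give an efficient estimator that obeys a central limit theorem with no moment condition.

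## 1. Introduction

A Bayesian analysis is commonly checked by predicting each of the $n$ cases from the others. The resulting predictive densities are the conditional predictive ordinates (CPOs). Individually they point to unusual cases. The sum of their logarithms, the leave-one-out score, is used to compare models [19]. Refitting a model $n$ times is expensive, and since [7] the hope has been that one simulation can serve for all the deletions.

The first obstacle to be identified was infinite variance. It is shown in [16] and [5] that, in the linear model, the case-deleted importance weights have no second moment when the leverage exceeds $1/2$. The authors of [5] determine the number of finite moments, the *moment index*, for several models, and suggest sampling from a mixture when it is too small. Later repairs include Pareto smoothing [20], moment matching [15] and post-stratification [22].

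The closest work to ours is [17], where the proposal is a mixture of all the case-deleted posteriors. Its variance is shown to be finite and, under suitable prior shrinkage, to stay bounded as the dimension grows with $n$ fixed. This is offered as evidence that cross-validation costs about as much as one fit. A balanced version of the mixture appears in [18]. These results, like the sample size bounds in [2], concern particular estimators. They leave open whether the difficulty belongs to the estimators or to the problem.

In this article we answer that question for all algorithms that access the model through draws and density evaluations. Let $W_i$ be the ratio of the $i$th case-deleted posterior density to the full posterior density. Our first result holds for every model and data set. With $M\ge n$ queries, the best achievable mean squared error of the log CPOs is of order
$$\frac1{nM}\Big(\mathrm E\Big[\sum_i(W_i-1)^2\Big]^{1/2}\Big)^2 .$$

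We then evaluate the cost in the linear model, for general design matrices, and find a transition at leverage $h=1/4$. Below it, all the ordinates can be estimated at the ordinary Monte Carlo rate $1/M$. Above it, every algorithm loses a factor $n^{2\sqrt h-1+o(1)}$. So cross-validation cannot in general be had at the cost of one fit, even when every weight satisfies the conditions of [5] for a central limit theorem.

The results also lead to better estimators. When the weights have $r\le2$ bounded moments, a minimax optimal proposal gives the cases, one at a time, the *negative* likelihood power $1-r$. The moment conditions of [5] are exactly the conditions under which this proposal exists. It can beat every mixture of full and case-deleted posteriors by a power of $n$.

Several ingredients come from earlier work. The best proposal within the class of importance samplers is found in [3] for one ratio of normalizing constants. An adaptive version is given in [9], and vector versions are reviewed in [12]. Lower bounds by hidden random signs go back to [1]. They are used for unnormalized densities in [14], for vector-valued means in [10] and for perturbed Gaussians in [6]. Those bounds concern the worst member of a function class. To obtain a bound at each given model, we correlate the signs and apply the van Trees argument [8].

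Section 2 sets up the computational problem. Section 3 treats a general model, Section 4 the linear model, and Section 5 models with a given number of moments. Section 6 gives central limit theorems and the exact efficiency bound, and Section 7 concludes. Proofs are in the appendix.

## 2. Notation and preliminary results

Let $\pi$ be a prior density, possibly improper, for a parameter $s\in\mathbb R^k$. The data are fixed, and case $i$ contributes a positive likelihood factor $L_i(s)$. We assume that the full posterior $p\propto\pi\prod_jL_j$ and the case-deleted posteriors $p_{\setminus i}\propto\pi\prod_{j\ne i}L_j$ are proper. Writing $\mathrm E$ for expectation under $p$, put
$$w_i=1/L_i,\qquad c_i=\mathrm E\,w_i,\qquad W_i=w_i/c_i=p_{\setminus i}/p .$$
The log CPO of case $i$ is $\ell_i=-\log c_i$, and the score is $\ell_+=\sum_i\ell_i$.

Let $D=(W_1-1,\dots,W_n-1)^T$ and $S=\sum_iD_i$. With $\|\cdot\|$ the Euclidean norm, define
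$$\Gamma=\mathrm E\|D\|,\qquad \Gamma_+=\mathrm E|S|,\qquad \Gamma_*=\sup_{a\in[-1,1]^n}\mathrm E|a^TD| .$$
Each is at most $2n$, and $\Gamma_+\le\Gamma_*$.

**Definition 2.1.** An *algorithm* knows the likelihood factors and a class $\mathcal P$ containing the prior. Computation and randomization are free. It learns about $\pi$ through adaptively chosen *queries* of two kinds.

1. A *draw*: it names a function $\psi\ge0$ with $0<\int\psi\pi<\infty$ and receives a point from the density proportional to $\psi\pi$.
2. An *evaluation*: it names a point and receives the value of $\pi$ there, with all derivatives that exist.

Exact samples from the full posterior, from a case-deleted posterior, or from a mixture as in [17] are draws. A step of a Metropolis or Langevin sampler uses an evaluation. The minimax risks with at most $M$ queries are
$$R_M(\mathcal P)=\inf\sup_{\pi\in\mathcal P}\frac1n\,\mathbb E\|\hat\ell-\ell(\pi)\|^2,\qquad R^+_M(\mathcal P)=\inf\sup_{\pi\in\mathcal P}\mathbb E\big(\hat\ell_+-\ell_+(\pi)\big)^2,$$
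where the infima are over algorithms and $\mathbb E$ averages over the Monte Carlo randomness.

To describe the difficulty of a particular model with prior $\pi_0$, we use the neighborhood
$$\mathcal N=\{v\pi_0:\ 1/2\le v\le3/2\}.$$
Whenever a reference prior $\pi_0$ is in use, $p$, $\mathrm E$, $W_i$ and the $\Gamma$'s refer to it. Then
$$\ell_i(v\pi_0)=\ell_i(\pi_0)-\log\frac{\mathrm E[vW_i]}{\mathrm E[v]} .\tag{2.1}$$

Finally, for a positive function $\rho$ and draws $z_1,z_2,\dots$ from $p\rho/\mathrm E\rho$, the importance sampling estimator is
$$\hat c_i=\frac{\sum_m w_i(z_m)/\rho(z_m)}{\sum_m1/\rho(z_m)},\qquad\hat\ell_i=-\log\hat c_i .\tag{2.2}$$
The choice $\rho=1$ is studied in [5], and $\rho=\sum_jw_j$ in [17]. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3. A general Bayesian model

The first theorem needs no smoothness, moment or independence assumption on the weights.

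**Theorem 3.1.** *There is a universal constant $C$ such that, for every model, every data set and every $M\ge1$,*
$$\frac{\Gamma^2}{800\,n(n+M)}\ \le\ R_M(\mathcal N)\ \le\ C\,\frac{\Gamma^2}{nM},\tag{3.1}$$
$$\frac{\Gamma_+^2}{800\,(1+M)}\ \le\ R^+_M(\mathcal N)\ \le\ C\Big(\frac{\Gamma_*^2}{M}+\frac{\Gamma^4}{M^2}\Big).\tag{3.2}$$

For $M\ge n$ the two sides of (3.1) agree up to a constant. An ordinary fit with $M$ draws estimates any standardized posterior mean with squared error $1/M$. Thus $\Gamma^2/n$ measures how many such fits are needed to obtain the ordinates with the same precision.

*Remark* 3.1. The lower bounds hold although the algorithm is told $\pi_0$. The upper bounds use this knowledge. The estimators of Sections 5 and 6 do not.

*Remark* 3.2. The proofs of Theorems 3.1 and 6.1 use only that the $w_i$ are known, positive, $p$-integrable functions. They therefore apply to any list of deleted sets $\mathcal I$. They also apply to case-deleted expectations of a positive function $g$, on adding $gw_{\mathcal I}$ to the list.

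*Remark* 3.3. Infinite variance need not make the problem expensive. Let $p_{\rm loo}=\sum_i\log\mathrm E[1/W_i]$ be the effective number of parameters of [19]. Jensen's inequality gives $\mathrm E(\sqrt{W_i}-1)^2\le-2\log\mathrm E\sqrt{W_i}\le\log\mathrm E[1/W_i]$. Since $D_i=2(\sqrt{W_i}-1)+(\sqrt{W_i}-1)^2$, we obtain $\Gamma\le2\sqrt{p_{\rm loo}}+p_{\rm loo}$. Hence $\Gamma^2/n$ is bounded whenever $p_{\rm loo}=O(\sqrt n)$, whatever the moment indices.

## 4. A Bayesian linear model

Consider a sequence of models
$$Y\mid\theta\sim N(X\theta,\mathbf I_n),\qquad\pi_0(\theta)=\exp(-\theta^T\Lambda\theta/2),$$
where $X$ is $n\times k$. Either $\Lambda$ is positive definite, or $\Lambda=0$ and $X$ has rank $k$. The posterior is $N(\hat\theta,V)$, with $V=(X^TX+\Lambda)^{-1}$. The leverages $h_i$ are the diagonal entries of $H=XVX^T$. We make two assumptions.

1. For some fixed $c_0\in(0,1]$, the $\lceil c_0n\rceil$ largest leverages all tend to $h\in(0,1)$.
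2. The data come from the model, with $\theta$ drawn from the prior if $\Lambda\neq0$ and arbitrary if $\Lambda=0$.

Under either prior, the residual vector $e=y-X\hat\theta$ is then $N(0,\mathbf I-H)$. Probability statements in this section refer to the data.

**Theorem 4.1.** *Assume 1 and 2, and let $\beta=\max(1,2\sqrt h)$. Each of $\Gamma^2$, $\Gamma_+^2$ and $\Gamma_*^2$ equals $n^{\beta+o_P(1)}$, and each is $O_P(n)$ if $h<1/4$. Consequently:*

*(i) Uniformly in $M\ge n$, $\ R_M(\mathcal N)=n^{\beta-1+o_P(1)}/M$.*

*(ii) For each fixed $\epsilon>0$, the least $M$ with $R_M^+(\mathcal N)\le\epsilon^2$ is $n^{\beta+o_P(1)}$.*

The choice $\epsilon=1$ is the accuracy required of the score in [18].

To see where the threshold comes from, let $e_i^*=|e_i|/\sqrt{1-h_i}$ be the standardized residual. For $rh_i<1$, a Gaussian integral gives
$$\mathrm E\,W_i^r=\frac{(1-h_i)^{r/2}}{\sqrt{1-rh_i}}\exp\Big\{\frac{r(r-1)h_i\,e_i^{*2}}{2(1-rh_i)}\Big\},$$
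so the moment index is $1/h_i$. Averaging over the data gives, for $r\geq1$ with $r^2h_i<1$,
$$\mathrm E_y\mathrm E\,W_i^r=\frac{(1-h_i)^{r/2}}{\sqrt{1-r^2h_i}} .\tag{4.1}$$
It is the smaller index $1/\sqrt{h}$ that governs the cost. The proof shows that about $n^{(1+\sqrt h)/2}$ cases with large residuals are responsible. They can be identified in advance, but no allocation of effort removes their cost.

TABLE 1. *The moment index and the number of queries needed for the score, up to factors $n^{o(1)}$.*

| Leverage $h$ | 0.16 | 0.25 | 0.36 | 0.49 | 0.64 | 0.81 |
|---|---|---|---|---|---|---|
| Moment index $1/h$ | 6.25 | 4 | 2.78 | 2.04 | 1.56 | 1.23 |
| Queries | $n$ | $n$ | $n^{1.2}$ | $n^{1.4}$ | $n^{1.6}$ | $n^{1.8}$ |

One might suspect that the extra cost is due to rough members of $\mathcal N$. The next theorem rules this out. Let $\zeta=V^{-1/2}(\hat\theta-\theta)$. For $0<\delta\le1/2$, let $\mathcal S_\delta\subset\mathcal N$ consist of the priors $v\pi_0$ for which $|v-1|\le\delta$ and $\nabla_\zeta\log v$ is bounded by $\delta$ and is $\delta$-Lipschitz. Every resulting posterior for $\zeta$ is strongly log-concave, with condition number at most $(1+\delta)/(1-\delta)$.

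**Theorem 4.2.** *Assume 1 and 2 with $h>1/4$. Fix $\delta\in(0,1/2]$, $\epsilon>0$ and $K<\infty$. With probability tending to one, for all $1\le M\le n^K$,*
$$R_M(\mathcal S_\delta)\ge\frac{n^{2\sqrt h-1-\epsilon}}{n+M},\qquad R^+_M(\mathcal S_\delta)\ge\frac{n^{2\sqrt h-\epsilon}}{M}.$$

In particular, even an error of $\sqrt n$ in the score, the usual order of its statistical standard error, requires at least $n^{2\sqrt h-1-\epsilon}$ queries.

**Example 4.1.** Take a flat prior and a design with independent standard normal entries, with $k/n\to h$. Each leverage is Beta$(k/2,(n-k)/2)$, so they tend uniformly to $h$. The transition occurs at four observations per parameter.

**Example 4.2.** In the random effects model $y_i\sim N(\theta_i,1)$, $\theta_i\sim N(0,\tau^2)$, we have $h=\tau^2/(1+\tau^2)$. The transition occurs at $\tau^2=1/3$, whereas the weights have finite variance for all $\tau^2<1$.

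## 5. Models with $r$ moments

We now ask what a moment condition alone guarantees. For $1<r\le2$, let $\mathcal P(r,B)$ be the class of priors under which $\mathrm E\,W_i^r\le B$ for all $i$. This condition does not prevent $W_i$ from being extremely small, so we use the truncated loss
$$n^{-1}\sum_i\min\{1,(\hat\ell_i-\ell_i)^2\}.$$

The following procedure uses draws only and needs $r$ but not $B$.

1. If $M\le n$, split the budget into three equal blocks of posterior draws. Let $\hat c_i$ be the median of the three block means of $w_i$.
2. If $M>n$, take $b=\lfloor\sqrt{M/2}\rfloor$ blocks of $b$ posterior draws, and let $\tilde c_i$ be a median of the block means. Spend the remaining draws on (2.2) with
$$\rho=1+\frac1n\sum_{j=1}^n(w_j/\tilde c_j)^r .\tag{5.1}$$

For $M<3$ the output is arbitrary. The proposal given by (5.1) mixes $p$ with the densities $q_j\propto\pi L_j^{1-r}\prod_{i\ne j}L_i$. The density $q_j$ is proper exactly when $w_j$ has a finite $r$th moment.

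**Theorem 5.1.** *Let $1<r\le2$ and $B\ge7$. For all $n$, all $M$ and all likelihoods, the risk of this procedure over $\mathcal P(r,B)$ is at most*
$$C(r,B)\,\frac{\min(M,n)^{2/r-1}}{M}.$$
*Conversely, for all $n$ and $M$ there are likelihoods for which every algorithm has maximal risk at least $c\min(M,n)^{2/r-1}/M$ over $\mathcal P(r,B)$, with $c$ universal.*

For $M\le n$ this is the familiar rate for estimating a mean from independent observations with $r$ moments [4]. In that range the theorem says that no refit, transformation or change of proposal improves on the posterior sample in the worst case. For $M>n$ the rate $1/M$ returns, at the price $n^{2/r-1}$.

In practice the draws come from a Markov chain. Recall that a density has Poincaré constant $\Omega$ if the variance of each smooth $f$ is at most $\Omega$ times the mean of $\|\nabla f\|^2$. This constant bounds the relaxation time of the Langevin diffusion. A decomposition argument of the kind used in [13] shows that the mixture does not slow down as $n$ grows.

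**Proposition 5.1.** *Let $\pi\in\mathcal P(r,B)$ and $1/2\le\tilde c_j/c_j\le2$ for all $j$. If $p,q_1,\dots,q_n$ have Poincaré constant $\Omega$, then the proposal given by (5.1) has Poincaré constant $C(r,B)\,\Omega$.*

## 6. Central limit theorems

Fix a model and an $m\times n$ matrix $A$, and consider estimation of $A\ell$. Let $\xi=AD$ and $\Gamma_A=\mathrm E\|\xi\|$. The identity matrix gives $\Gamma$, and a row of ones gives $\Gamma_+$.

Use $\lceil\sqrt M\rceil$ draws in (2.2), with $\rho=1+\sum_jw_j$, to obtain pilot values $\tilde c_i$. Put $\tilde W_i=w_i/\tilde c_i$. Then spend the remaining draws on (2.2) with
$$\rho=\|A(\tilde W-\mathbf 1)\|+M^{-1/8}(1+\|\tilde W\|).$$
This is a regularized vector form of the proposal of [3]. The next theorem shows that it is efficient among all methods based on draws, whether or not they are importance samplers.

**Theorem 6.1.** *(i) For every model, as $M\to\infty$,*
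$$\sqrt M\,A(\hat\ell-\ell)\ \Rightarrow\ N\big(0,\ \Gamma_A\,\mathrm E[\xi\xi^T/\|\xi\|]\big),$$
*where $0/0=0$. The limiting covariance matrix has trace $\Gamma_A^2$.*

*(ii) For every $\delta\in(0,1/2]$ and every sequence of algorithms $\hat\tau_M$ using $M$ draws and no evaluations,*
$$\liminf_{M\to\infty}\ M\sup_{|v-1|\le\delta}\mathbb E\|\hat\tau_M-A\ell(v\pi_0)\|^2\ \ge\ \Gamma_A^2 .$$

**Example 6.1.** The gain over existing mixtures can be a power of $n$. In Example 4.2, take $y=0$ and $h>1/2$. Then $W_i=\sqrt{1-h}\exp(hZ_i^2/2)$, with independent standard normal $Z_i$.

Any mixture of the full and case-deleted posteriors has $\rho=\alpha_0+\sum_j\alpha_jW_j$, where the $\alpha_j\geq0$ sum to one. At least half of the cases have $\alpha_i\le2/n$. For these, Jensen's inequality bounds the asymptotic variance of (2.2) from below:
$$\mathrm E\frac{D_i^2}{\rho}\ \ge\ \mathrm E\frac{D_i^2}{1+2W_i/n}\ \ge\ \frac{(n-1)^2}{3}\,p(W_i>n)=n^{2-1/h+o(1)}.$$
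In contrast, $\Gamma\le(\sum_i\mathrm E|D_i|^r)^{1/r}$ for $1<r<1/h$, so $\Gamma^2/n\le n^{2h-1+o(1)}$. At $h=0.7$ the two exponents are $0.57$ and $0.40$.

## 7. Conclusions

Moment conditions tell us whether one estimator is asymptotically normal. The quantities $\Gamma$ and $\Gamma_+$ tell us how well any estimator can do. The two criteria disagree in both directions. A model with few effective parameters is cheap to cross-validate even if some weights have infinite variance. A regression with three observations per parameter is expensive although all of the variances are finite.

The lower bounds apply to general-purpose methods, which see a model through draws and density evaluations. They do not apply to methods that use further analytic knowledge, such as a closed form for an exactly conjugate model. Theorem 4.2 shows that smoothness, log-concavity and near normality are no substitute for such knowledge. The upper bounds count an exact draw as one query. Proposition 5.1 addresses the mixing of the proposal of Section 5. We have no corresponding result for the proposal of Section 6.

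# APPENDIX

All of the finite-sample lower bounds rest on the following lemma. We write $\Phi$ for the standard normal distribution function.

**Lemma A.1.** *Let $\phi_1,\dots,\phi_N:\mathbb R^k\to[0,1]$ be continuous, with pairwise disjoint closed supports, and let $0<\gamma\le1/2$. For $t\in[-1,1]^N$ put $v_t=1+\gamma\sum_jt_j\phi_j$, and let $\omega=\max_{i,j}\mathrm E[(1+W_i)\phi_j]$.*

*Let $\tau$ be a subvector of $\ell$ of length $m$, or let $\tau=\ell_+$ and $m=1$. Let $t:\mathbb R^m\to[-1/2,1/2]^N$ be continuously differentiable with $\|\nabla t_j\|\le1/2$. Put $f(g)=\tau(v_{t(g)}\pi_0)$, and let $G\sim N(0,\mathbf I_m)$. Then every algorithm with $M$ queries satisfies*
$$\max_{b\in\{-1,1\}^N}\big(\mathbb E\|\hat\tau-\tau(v_b\pi_0)\|^2\big)^{1/2}\ \ge\ \frac{|\mathbb E\operatorname{div}f(G)|}{\sqrt{m+M}}-2n\sqrt\omega .$$

*Proof.* An evaluation of $v_b\pi_0$ can be answered by reading at most one sign $b_j$. A draw can be answered by rejection sampling: propose $s$ from the known density proportional to $\psi\pi_0$, and accept it with probability $2v_b(s)/3\ge1/3$. Each trial reads at most one sign. So the algorithm can be simulated by a randomized procedure that reads an adaptively chosen set $\mathcal A$ of signs, with $\mathbb E|\mathcal A|\le3M$ for each $b$.

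Given $G$, let the signs be independent with means $t_j(G)$. For a fixed random seed, the procedure has finitely many possible transcripts. Given $G=g$, each has probability $\prod_{j\in\mathcal A}(1+b_jt_j(g))/2$. The gradient in $g$ of the log joint density of $G$ and the transcript is
$$U=-G+\sum_{j\in\mathcal A}\frac{b_j\nabla t_j(G)}{1+b_jt_j(G)} .$$
Given $G$, the summands, in the order read, are martingale differences. Their conditional second moments are $\|\nabla t_j\|^2/(1-t_j^2)\le1/3$. Hence $\mathbb E\|U\|^2\le m+M$. We may assume that $\hat\tau$ is square integrable. Integration by parts in $g$ gives $\mathbb E[(\hat\tau-f(G))^TU]=\mathbb E\operatorname{div}f(G)$, and so
$$\mathbb E\|\hat\tau-f(G)\|^2\ge\frac{(\mathbb E\operatorname{div}f(G))^2}{\mathbb E\|U\|^2}.\tag{A.1}$$

It remains to compare $f(G)$ with $\tau(v_b\pi_0)$. Given $G$, the quantity $\mathrm E[v_bW_i]$ has mean $\mathrm E[v_{t(G)}W_i]$ and variance at most $\gamma^2\sum_j(\mathrm E[W_i\phi_j])^2\le\omega/4$. The same holds with $1$ in place of $W_i$. The logarithm is 2-Lipschitz on $[1/2,\infty)$. By (2.1), $\ell_i(v_b\pi_0)$ and $\ell_i(v_{t(G)}\pi_0)$ therefore differ by at most $2\sqrt\omega$ in $L^2$. The triangle inequality finishes the proof. □

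**Lemma A.2.** *Let $|F|\le1$ and $\mathrm E[FS]\ge0$. For $0\le\kappa\le1/4$,*
$$\frac{d}{d\kappa}\,\ell_+\big((1-\kappa F)\pi_0\big)\ge\frac{16}{25}\,\mathrm E[FS].$$

*Proof.* Put $d_i=\mathrm E[FD_i]$ and $\lambda=\kappa/(1-\kappa\mathrm EF)\ge0$. By (2.1), the score is a constant minus $\sum_i\log(1-\lambda d_i)$. Its derivative in $\lambda$ is $\sum_id_i/(1-\lambda d_i)\ge\sum_id_i=\mathrm E[FS]$. Also $d\lambda/d\kappa=(1-\kappa\mathrm EF)^{-2}\ge16/25$. □

### Proof of Theorem 3.1

**A limiting form of Lemma A.1.** Let $a(s)$ be a measurable map into the closed unit ball of $\mathbb R^m$. Let $\vartheta(a,g)$ be smooth, with $|\vartheta|\le1/2$ and $\|\nabla_g\vartheta\|\le1/2$ for $\|a\|\le1$.

Partition a growing cube into dyadic cubes of shrinking side. Let $a_j$ be the Lebesgue average of $a$ over the $j$th small cube. Choose smooth $\phi_j$, supported in its interior, so that $\sum_j\phi_j\to1$ in $p$-probability. By Lebesgue's differentiation theorem, $\sum_j\phi_j\|a_j-a\|\to0$ in $p$-probability. By absolute continuity, $\omega\to0$.

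Apply Lemma A.1 with $\gamma=1/2$ and $t_j(g)=\vartheta(a_j,g)$. The functions $v_{t(g)}$ converge boundedly in probability to
$$v=1+\vartheta(a,g)/2,$$
and so do their gradients in $g$. By (2.1) and dominated convergence, every algorithm satisfies
$$\sup_{\mathcal N}\mathbb E\|\hat\tau-\tau\|^2\ge\frac{(\mathbb E\operatorname{div}f(G))^2}{m+M},\qquad f(g)=\tau(v\pi_0).\tag{A.2}$$

**Lower bound in (3.1).** Take $m=n$, $a=D/\|D\|$ (zero where $D=0$) and $\vartheta=\frac14\sin(a^Tg)$. The numbers $\mu_i=\mathrm E[vW_i]$ and $\mu_0=\mathrm E[v]$ lie in $[7/8,9/8]$. By (2.1),
$$-8\operatorname{div}f(g)=\mathrm E\Big[\cos(a^Tg)\sum_ia_i\Big\{D_i+D_i\Big(\frac1{\mu_i}-1\Big)+\Big(\frac1{\mu_i}-\frac1{\mu_0}\Big)\Big\}\Big].$$
We treat the three terms in braces in turn.

- The first contributes $\mathrm E[\cos(a^Tg)\|D\|]$, whose mean over $G$ is $e^{-1/2}\Gamma$.
- The second contributes at most $\Gamma/7$ in absolute value, because $\sum_i|a_iD_i|=\|D\|$.
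- For the third, the vector $(\mu_i-\mu_0)_i=\mathrm E[(v-1)D]$ has norm at most $\Gamma/8$. So the contribution is at most $(8/7)^2\Gamma/8=8\Gamma/49$ in absolute value.

Since $e^{-1/2}-15/49>0.3$, we get $|\mathbb E\operatorname{div}f(G)|\ge0.0375\,\Gamma$. Now use (A.2) and $0.0375^2>1/800$.

**Lower bound in (3.2).** Take $m=1$, $a=\operatorname{sign}S$ and $\vartheta=-a\Phi(g)/2$. Lemma A.2, with $F=a$ and $\kappa=\Phi(g)/4$, gives
$$\mathbb Ef'(G)\ge\frac4{25}\,\mathbb E\Phi'(G)\,\Gamma_+\ge0.045\,\Gamma_+ .$$
Again (A.2) applies.

**Upper bounds.** Let $u$ be a known vector-valued function with $\mu=\mathrm E\|u\|<\infty$. We claim that $\mathrm E[vu]/\mathrm E[v]$ can be estimated from at most $M/2$ evaluations with $L^4$ error at most $C\mu/\sqrt M$.

If $\mu=0$ or $M<4$, the estimate $0$ will do. Otherwise, average $\mu vu/\|u\|$ over $\lfloor M/4\rfloor$ points from the known density $p\|u\|/\mu$. Average $v$ over as many points from $p$. These averages are unbiased for the numerator and the denominator. Their summands are bounded by $3\mu/2$ and $3/2$, so their $L^4$ errors are at most $C\mu/\sqrt M$ and $C/\sqrt M$. The second average is at least $1/2$, and the claim follows on taking the ratio.

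Apply the claim with $u=D$. The coordinates of $x=\mathrm E[vD]/\mathrm E[v]$ lie in $[-2/3,2]$, and we clip the estimate $\tilde x$ to this range. Since $\ell_i(v\pi_0)=\ell_i(\pi_0)-\log(1+x_i)$, the upper bound in (3.1) follows.

For the score, put $a_i=1/(1+\tilde x_i)\in[1/3,3]$. Taylor's theorem gives
$$\Big|\sum_i\log(1+x_i)-\sum_i\log(1+\tilde x_i)-a^T(x-\tilde x)\Big|\le\frac92\|x-\tilde x\|^2 .$$
The right side has $L^2$ norm at most $C\Gamma^2/M$. Estimate $a^Tx$ with fresh queries, applying the claim with $u=a^TD$, for which $\mu\le3\Gamma_*$. This proves (3.2). □

The proofs for the linear model use a standard consequence of the Hermite expansion.

**Lemma A.3.** *If $\chi\sim N(0,\Sigma)$ with $\Sigma\preceq\mathbf I$ and all $\Sigma_{ii}>0$, then*
$$\operatorname{Var}\sum_if_i(\chi_i)\le\sum_i\frac{\operatorname{Var}f_i(\chi_i)}{\Sigma_{ii}}.$$

*Proof.* Let $\Delta=\operatorname{diag}(\Sigma_{ii})$. The correlation matrix satisfies $P\preceq\Delta^{-1}$. By the Schur product theorem, its entrywise powers satisfy $P^{\circ d}\preceq\Delta^{-1}\circ P^{\circ(d-1)}=\Delta^{-1}$. Let $\alpha_d$ be the vector of the $d$th normalized Hermite coefficients of the $f_i$. The variance of the sum is $\sum_{d\ge1}\alpha_d^TP^{\circ d}\alpha_d\le\sum_{d\ge1}\alpha_d^T\Delta^{-1}\alpha_d$. □

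### Proof of Theorem 4.1

Statements (i) and (ii) follow from the first assertion and Theorem 3.1. Cases with $h_i=0$ have $W_i=1$ and may be ignored. Let $\mathcal T$ be the set of cases in Assumption 1.

Under $p$, the vector $\zeta$ is standard normal. Let $x_i^T$ be the $i$th row of $X$. Define the unit vector $u_i=\operatorname{sign}(e_i)V^{1/2}x_i/\sqrt{h_i}$, and put $Z_i=u_i^T\zeta$. Then $|u_i^Tu_j|=|H_{ij}|/\sqrt{h_ih_j}$, and
$$W_i=\sqrt{1-h_i}\,\exp\Big\{\tfrac12\big(\sqrt{1-h_i}\,e_i^*+\sqrt{h_i}\,Z_i\big)^2-\tfrac12e_i^{*2}\Big\}.\tag{A.3}$$
Under $p_{\setminus i}$, the variable $Z_i$ is normal with variance $1/(1-h_i)$. The component of $\zeta$ orthogonal to $u_i$ keeps its law and remains independent of $Z_i$. Since $0\preceq H\preceq\mathbf I$, Lemma A.3 applies both to $X(\theta-\hat\theta)$ under $p$ and to $e$.

**Step 1: upper bounds.** Fix $r\in(1,2]$ with $r^2h<1$, and let $T_0=n^{1/r}$. Put
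$$\Theta=2\sum_i\mathrm E(W_i-T_0)_++\Big(\sum_i\frac{\operatorname{Var}(W_i\wedge T_0)}{h_i}\Big)^{1/2}.$$
Write $D_i$ as the sum of the centered versions of $W_i\wedge T_0$ and $(W_i-T_0)_+$. The triangle inequality and Lemma A.3 give $\Gamma\le\Theta$ and $\Gamma_*\le\Theta$.

By (4.1), $\mathrm E_y\mathrm EW_i^r\le C$ for all $i$ and large $n$. Hence $\mathrm E_y\mathrm E(W_i-T_0)_+\le CT_0^{1-r}$. Also
$$\mathrm E_y\operatorname{Var}(W_i\wedge T_0)\le Ch_iT_0^{2-r}.$$
For $h_i\ge1/8$ this follows from $(W_i\wedge T_0)^2\le T_0^{2-r}W_i^r$. For $h_i<1/8$ it follows from $\operatorname{Var}(W_i\wedge T_0)\le\operatorname{Var}W_i$ and (4.1) with exponent 2.

Markov's inequality now yields $\Theta=O_P(n^{1/r})$. Take $r=2$ if $h<1/4$, and let $r$ approach $1/\sqrt h$ otherwise.

**Step 2: lower bounds of order $\sqrt n$.** For $i\in\mathcal T$, comparing the probabilities of $\{|Z_i|\le1\}$ under $p$ and $p_{\setminus i}$ gives $\mathrm E|D_i|\ge c$. By Jensen's inequality, $\Gamma\ge c\sqrt n$.

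For $\Gamma_+$, let $Q=\sum_{j\in\mathcal T}(Z_j^2-1)$. Then
$$\mathrm E[SQ]=\sum_i\sum_{j\in\mathcal T}(u_i^Tu_j)^2\big(\mathrm E[W_iZ_i^2]-1\big)\ge\sum_{j\in\mathcal T}h_j\ge cn .$$
Lemma A.3 gives $\|Q\|_{L^2}\le C\sqrt n$. A quadratic polynomial in Gaussian variables satisfies $\|Q\|_{L^q}\le(q-1)\|Q\|_{L^2}$ for $q\ge2$ [11, Chapter 5]. Also $\|S\|_{L^r}=O_P(n)$ by (4.1).

For fixed $\eta>0$, Hölder's inequality then shows that the event $\{|Q|>n^{1/2+\eta}\}$ contributes $o_P(1)$ to $\mathrm E[SQ]$. Hence $\Gamma_+\ge cn^{1/2-\eta}$ with probability tending to one. This completes the proof for $h\le1/4$.

**Step 3: the responsible cases.** From now on $h>1/4$, and assertions about the data hold with probability tending to one. Put $\alpha=(1-\sqrt h)/2$. Count the cases $i\in\mathcal T$ with
$$\sqrt{2\alpha\log n}\le e_i^*\le\sqrt{2\alpha\log n}+1 .$$
The count has mean $n^{1-\alpha+o(1)}$. By Lemma A.3 its variance is at most $C$ times its mean. So the count is $n^{1-\alpha+o(1)}$.

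Since $\sum_jH_{ij}^2\le1$, each $i\in\mathcal T$ has $|u_i^Tu_j|>1/\log n$ for at most $C\log^2n$ indices $j\in\mathcal T$. A greedy selection therefore gives a set $\mathcal I$ of $n^{1-\alpha+o(1)}$ counted cases with $|u_i^Tu_j|\le1/\log n$ for distinct $i,j\in\mathcal I$.

**Step 4: separated cells.** Fix a small $\eta>0$, and let $z_0=\sqrt{2(1-\alpha+\eta)\log n}$. For $i\in\mathcal I$ define
$$A_i=\{\zeta:\ z_0+3\le Z_i\le z_0+4,\ \ Z_j\le z_0\text{ for all }j\in\mathcal I\setminus\{i\}\}.$$
Given $Z_i$ in this range, each of the other $Z_j$ is normal with mean at most 1 and variance at most 1, for large $n$. The chance that one of them exceeds $z_0$ is at most $|\mathcal I|(1-\Phi(z_0-1))\to0$. Thus $p(A_i)=n^{-(1-\alpha+\eta)+o(1)}$.

Let $J=\lceil\log^2n\rceil$ and $\varepsilon=1/(4J)$. Because $k\ge\operatorname{tr}H\ge cn$, there are $J$ orthonormal directions orthogonal to all $u_i$, $i\in\mathcal I$. Let $\xi_1,\dots,\xi_J$ be the corresponding coordinates of $\zeta$. For $\sigma\in\{-1,1\}^J$ put
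$$A_{i\sigma}=A_i\cap\{\sigma_l\xi_l\ge2\varepsilon\text{ for all }l\},\qquad\phi_{i\sigma}=\Big(1-\frac{\operatorname{dist}(\zeta,A_{i\sigma})^2}{\varepsilon^2}\Big)_+^2 .$$
The cells $A_{i\sigma}$ are closed, convex and at least $4\varepsilon$ apart. So the $\phi_{i\sigma}$ have disjoint closed supports. A union bound gives $\sum_\sigma p(A_{i\sigma})\ge p(A_i)/2$.

Let $F_i=\sum_\sigma\phi_{i\sigma}$ and $F=\sum_{i\in\mathcal I}F_i$. On the support of $F_i$ we have $z_0+2\le Z_i\le z_0+5$. Therefore
$$\mathrm EF=n^{-\eta+o(1)}.$$
On the same support, (A.3) gives $W_i\ge T$, where
$$T=n^{\nu(\eta)+o(1)},\qquad\nu(\eta)=\Big(\sqrt{(1-h)\alpha}+\sqrt{h(1-\alpha+\eta)}\Big)^2-\alpha .$$
Using $\sqrt h=1-2\alpha$ and $1-h=4\alpha(1-\alpha)$, we find $\nu(0)=\nu'(0)=\sqrt h$.

**Step 5: lower bounds for $h>1/4$.** First, $\Gamma\ge(T-1)\,\mathrm EF$.

Next, since $\nu'(0)>1/2$, for small $\eta$ we can choose $r$ in Step 1 with
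$$\sqrt h<1/r<\nu(\eta)-\eta/2 .$$
Use the decomposition of $D_i$ from Step 1. On the support of $F$, the centered excess parts sum to at least $T-T_0-\Theta$. The sum of the centered truncated parts has $L^2$ norm at most $\Theta$. Hence
$$\Gamma_+\ge\mathrm E[FS]\ge(T-T_0-\Theta)\,\mathrm EF-\Theta\sqrt{\mathrm EF}\ge\tfrac12T\,\mathrm EF,\tag{A.4}$$
where the last inequality follows from the choice of $r$.

Finally, $T\,\mathrm EF=n^{\nu(\eta)-\eta+o(1)}$, and $\nu(\eta)-\eta\to\sqrt h$ as $\eta\to0$. □

### Proof of Theorem 4.2

We apply Lemma A.1 to the functions $\phi_{i\sigma}$ above. The squared distance to a closed convex set has a 2-Lipschitz gradient, whose norm is twice the distance. So $\nabla\phi_{i\sigma}$ is bounded by $4/\varepsilon$ and is $C\varepsilon^{-2}$-Lipschitz. The supports are disjoint, so the same bounds hold for any combination with coefficients in $[-1,1]$. With $\gamma=c\,\delta\varepsilon^2=n^{o(1)}$, all of the priors $v_b\pi_0$ belong to $\mathcal S_\delta$.

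Each $\phi_{i\sigma}$ is supported in one orthant of $(\xi_1,\dots,\xi_J)$, so $\mathrm E\phi_{i\sigma}\le2^{-J}$. Hölder's inequality and $\sum_j\mathrm EW_j^r=O_P(n)$ give $\omega=O_P(n\,2^{-J(1-1/r)})$. This is smaller than every negative power of $n$.

For the score, take $t_{i\sigma}(g)=-\Phi(g)/2$. Lemma A.2 and (A.4) give $\mathbb Ef'(G)\ge c\gamma T\,\mathrm EF$.

For the ordinates, take $\tau=(\ell_i)_{i\in\mathcal I}$ and $t_{i\sigma}(g)=\Phi(g_i)/2$. With $v=v_{t(g)}$, (2.1) gives
$$-\frac{\partial f_i}{\partial g_i}=\frac\gamma2\Phi'(g_i)\Big(\frac{\mathrm E[W_iF_i]}{\mathrm E[vW_i]}-\frac{\mathrm EF_i}{\mathrm E[v]}\Big)\ge\frac\gamma2\Phi'(g_i)\Big(\frac23T-2\Big)\mathrm EF_i .$$
Summing over $i$ gives $|\mathbb E\operatorname{div}f(G)|\ge c\gamma T\,\mathrm EF$.

In both cases the mean divergence is at least $n^{\nu(\eta)-\eta+o(1)}$ in absolute value. For $M\le n^K$, the term $2n\sqrt\omega$ in Lemma A.1 is negligible. Taking $\eta$ small proves the theorem. □

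### Proof of Theorem 5.1

**Upper bound.** The loss is at most one, so we may assume that $M$ exceeds a constant depending on $r$ and $B$. We use the inequality $\min\{1,\log^2(1+x)\}\le4x^2$.

For independent centered variables and $1\le r\le2$, the $r$th absolute moment of the sum is at most twice the sum of the $r$th absolute moments [21]. Hence the mean $\bar W_i$ of a block of size $b$ satisfies
$$\mathbb E|\bar W_i-1|^r\le\lambda:=4Bb^{1-r}.\tag{A.5}$$

Suppose $M\le n$. If the median is in error by more than $x$, so are two of the three block means. Thus $\mathbb P(|\hat c_i/c_i-1|>x)\le3\lambda^2x^{-2r}$. Integration bounds the mean square by $(1+3/(r-1))\lambda^{2/r}\le CM^{2/r-2}$.

Suppose $M>n$. By (A.5), each pilot block has $|\bar W_i-1|\le1/2$ with probability at least $3/4$. By Hoeffding's inequality, all ratios $\tilde c_j/c_j$ lie in $[1/2,2]$, except with probability $ne^{-c\sqrt M}\le C/M$. Condition on such a pilot, so that $Z=\mathrm E\rho\le1+4B$. Then
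$$\hat c_i/c_i-1=N_i/N_0,\tag{A.6}$$
where $N_i$ and $N_0$ are the second-stage averages of $ZD_i/\rho$ and $Z/\rho$. Their means are 0 and 1. At least $M/2$ draws remain, so
$$\operatorname{Var}N_0\le2Z/M,\qquad\operatorname{Var}N_i\le2Z\,\mathrm E[D_i^2/\rho]/M .$$

With $T=2n^{1/r}$ we have $\rho\ge1+(W_i/T)^r$. Considering $W_i\le T$ and $W_i>T$ separately gives $W_i^2/\rho\le T^{2-r}W_i^r$. Hence $\mathrm E[D_i^2/\rho]\le1+BT^{2-r}$. The loss for case $i$ is at most $16N_i^2+\mathbf 1(N_0<1/2)$. By Chebyshev's inequality its mean is at most $Cn^{2/r-1}/M$.

**Lower bound.** Let $N=\min(M,n)$. Take disjoint intervals $I_1,\dots,I_N\subset(0,1)$ of length $1/(2N)$. For $i\equiv j\pmod N$ put $w_i=1+N^{1/r}\mathbf 1_{I_j}$. Let $\pi_0=\prod_iw_i$ on $(0,1)$, so that $p$ is uniform.

Under any prior in $\mathcal N$, the posterior density is at most 3 and $c_i\ge1$. The $r$th moment of each normalized weight is then at most $1+3\cdot2^r/2\le7$. Hence $\mathcal N\subset\mathcal P(r,B)$.

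Under $\pi_0$ we have $c_j=1+N^{1/r-1}/2\le3/2$, and so $D_j\ge N^{1/r}/3$ on $I_j$. The first $N$ weights therefore have $\Gamma\ge N^{1/r}/6$.

Given any algorithm, clip $\hat\ell_i$ to the interval $\ell_i(\pi_0)\pm\log3$, which contains the true value. The squared error is then at most five times the original truncated loss. Next average the estimates within each residue class, which has at least $n/(2N)$ members. This gives an estimator of $(\ell_1,\dots,\ell_N)$ whose mean squared error per coordinate is at most ten times the original risk. By (3.1) and Remark 3.2, the supremum of that error over $\mathcal N$ is at least $cN^{2/r-1}/M$. □

### Proof of Proposition 5.1

Write the proposal as $q=\sum_{j=0}^n\alpha_jq_j$, with $q_0=p$ and $\alpha_0\ge1/(1+4B)$. Hölder's inequality gives
$$\tfrac12\le\mathrm E[W_j\mathbf 1(W_j\ge\tfrac12)]\le B^{1/r}\,p(W_j\ge\tfrac12)^{1-1/r}.$$
Consequently $\int\min(q_0,q_j)\ge p(W_j\ge\frac12)/(4B)\ge\kappa$, for some $\kappa=\kappa(r,B)>0$.

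Let $\mu_j$ and $\sigma_j^2$ be the mean and variance of $f$ under $q_j$. Integrate the inequality $(\mu_j-\mu_0)^2\le2(f-\mu_j)^2+2(f-\mu_0)^2$ against $\min(q_0,q_j)$. This gives $\kappa(\mu_j-\mu_0)^2\le2\sigma_j^2+2\sigma_0^2$. Therefore
$$\operatorname{Var}_qf\le\sum_j\alpha_j\{\sigma_j^2+(\mu_j-\mu_0)^2\}\le C\sum_j\alpha_j\sigma_j^2\le C\,\Omega\int\|\nabla f\|^2q .\qquad\square$$

### Proof of Theorem 6.1

**Part (i).** The pilot summands are bounded, so $\tilde c_i/c_i=1+O_P(M^{-1/4})$. Put $\varepsilon=M^{-1/8}$. With probability tending to one, the second-stage function $\rho$ satisfies, at every point,
$$\|\xi\|+\tfrac\varepsilon2(1+\|W\|)\le\rho\le\|\xi\|+2\varepsilon(1+\|W\|).$$
Condition on any sequence of such pilots. Then $Z=\mathrm E\rho\to\Gamma_A$.

In (A.6) the summands are bounded by $C/\varepsilon$. Hence $N_i=O_P(M^{-3/8})$ and $N_0=1+O_P(M^{-3/8})$, and
$$A(\hat\ell-\ell)=-A(N_1,\dots,N_n)^T+O_P(M^{-3/4}).$$
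Up to sign, the leading term is an average of independent centered vectors $Z\xi/\rho$, which are bounded by $Z$. Their covariance $Z\,\mathrm E[\xi\xi^T/\rho]$ tends to the stated matrix by dominated convergence. The Lindeberg theorem applies.

**Part (ii).** Let $a=\xi/\|\xi\|$, and put $v_g=1+a^Tg$ for $\|g\|\le\eta\le\delta$. Whatever $\psi$ is named, the score of a draw with respect to $g$ is the centered version of $a/v_g$. Its second moment is at most $(1-\eta)^{-2}$, and successive scores are martingale differences.

The function $f(g)=A\ell(v_g\pi_0)$ is smooth, and (2.1) gives $\operatorname{div}f(0)=-\mathrm E[a^TAD]=-\Gamma_A$. Give $G$ a smooth density supported in the ball of radius $\eta$, with Fisher information of finite trace $I_\eta$. The argument leading to (A.1) shows that
$$\mathbb E\|\hat\tau_M-f(G)\|^2\ge\frac{(\mathbb E\operatorname{div}f(G))^2}{I_\eta+M(1-\eta)^{-2}} .$$
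Multiply by $M$, let $M\to\infty$, and then let $\eta\to0$. □

## References

[1] Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation: *J. Complexity* **31** (2015) 502–516.

[2] Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28** 1099–1135.

[3] Chen, M.-H. and Shao, Q.-M. (1997). On Monte Carlo methods for estimating ratios of normalizing constants. *Ann. Statist.* **25** 1563–1594.

[4] Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44** 2695–2725.

[5] Epifani, I., MacEachern, S. N. and Peruggia, M. (2008). Case-deletion importance sampling estimators: Central limit theorems and related results. *Electron. J. Stat.* **2** 774–806.

[6] Ge, R., Lee, H. and Lu, J. (2020). Estimating normalizing constants for log-concave distributions: Algorithms and lower bounds. *Proc. 52nd ACM Symposium on Theory of Computing*.

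[7] Gelfand, A. E., Dey, D. K. and Chang, H. (1992). Model determination using predictive distributions with implementation via sampling-based methods. *Bayesian Statistics 4* 147–167.

[8] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[9] Guédon, T., Baey, C. and Kuhn, E. (2024). Estimation of ratios of normalizing constants using stochastic approximation: The SARIS algorithm. arXiv:2408.13022.

[10] Heinrich, S. (2023). Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case. arXiv:2306.13471.

[11] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[12] Llorente, F. and Martino, L. (2025). Optimality in importance sampling: A gentle survey. arXiv:2502.07396.

[13] Madras, N. and Randall, D. (2002). Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.* **12** 581–606.

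[14] Mathé, P. and Novak, E. (2007). Simple Monte Carlo and the Metropolis algorithm. *J. Complexity* **23** 673–696.

[15] Paananen, T., Piironen, J., Bürkner, P.-C. and Vehtari, A. (2021). Implicitly adaptive importance sampling. *Stat. Comput.* **31** 16.

[16] Peruggia, M. (1997). On the variability of case-deletion importance sampling weights in the Bayesian linear model. *J. Amer. Statist. Assoc.* **92** 199–207.

[17] Silva, L. A. and Zanella, G. (2024). Robust leave-one-out cross-validation for high-dimensional Bayesian models. *J. Amer. Statist. Assoc.* **119** 2369–2381.

[18] Vehtari, A. and Bockting, F. (2026). When can we trust Bayesian cross-validation computation? Diagnostics and new methods. arXiv:2611.41286.

[19] Vehtari, A., Gelman, A. and Gabry, J. (2017). Practical Bayesian model evaluation using leave-one-out cross-validation and WAIC. *Stat. Comput.* **27** 1413–1432.

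[20] Vehtari, A., Simpson, D., Gelman, A., Yao, Y. and Gabry, J. (2024). Pareto smoothed importance sampling. *J. Mach. Learn. Res.* **25**(72).

[21] von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.

[22] Yao, Y. and Tikhonov, S. (2026). Post-stratified importance sampling. arXiv:2611.05238.
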